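# Sharp Speed Limits for Momentum Projection Algorithms with Prescribed Coefficients for Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Momentum terms are added to the gradient projection algorithm for strongly monotone quasi-variational inequalities to speed it up. Their coefficients are then restricted so that convergence is guaranteed. We determine how much speed is compatible with such a guarantee, for all algorithms whose coefficients are prescribed in advance, with arbitrary memory and time dependence. Speed means the worst asymptotic linear rate over problems whose projection step is differentiable at the solution, with spectrum in $[-\beta,\beta]$. On these problems the plain algorithm has rate $\beta$.

If convergence is required for every contraction constant below one, the infimum of the achievable rates is $\exp\big(-\pi(1-\beta^2)/(4\,\mathrm{AGM}(1,\beta^2))\big)$, where AGM is the arithmetic-geometric mean. The speed-up is thus less than $\pi/2$, and this constant is sharp as $\beta\to1$. If only problems with contraction constant at most $\beta$ are considered, we find the exact trade-off between the guaranteed rate and the accelerated rate, and the sharp constant is $2.7995\ldots$. The lower bounds hold already for affine problems in the plane. The optimal rates are approached by a C-FISTA type algorithm with two sequences, through a nonlinear version of von Neumann's inequality. Adaptive coefficient rules are not covered.

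**Keywords:** Quasi-variational inequalities; C-FISTA; Momentum; Optimal linear rate; Hilbert spaces

**2010 MSC classification:** 47J20, 47J25, 65K15, 30C10, 31A15.

## 1 Introduction

Let $H$ be a real Hilbert space, let $\mathcal A:H\to H$, and let $K(x)\subset H$ be nonempty, closed and convex for each $x\in H$. The *quasi-variational inequality* (QVI) asks for $x_*\in K(x_*)$ with

$$\langle \mathcal A(x_*),x-x_*\rangle\ge0\quad\text{for all }x\in K(x_*).\tag{1}$$

The usual hypotheses are that $\mathcal A$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, and that the metric projections satisfy

$$\|P_{K(x)}(u)-P_{K(y)}(u)\|\le\lambda\|x-y\|\quad\text{for all }x,y,u\in H.\tag{2}$$

For $\gamma>0$, the solutions of (1) are the fixed points of $T(x):=P_{K(x)}(x-\gamma\mathcal A(x))$. This map is Lipschitz continuous with constant

$$\lambda+\sqrt{1-2\mu\gamma+\gamma^2L^2}.\tag{3}$$

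When (3) is less than one, the gradient projection algorithm

$$x_{k+1}=T(x_k)\tag{4}$$

converges linearly; see Antipin et al. [1].

Many modifications of (4) have been proposed. Mijajlović et al. [12] studied relaxed versions. Shehu et al. [20] introduced the inertial algorithm

$$y_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\alpha_k)y_k+\alpha_kT(y_k),\tag{5}$$

and Çopur et al. [3] used two inertial steps. Yao, Jolaoso and Shehu [24] adapted the C-FISTA method of Garner and Zhang [6] to (1):

$$\begin{cases}w_k=(1-\theta)x_k+\theta z_k,\\ x_{k+1}=T(w_k),\\ z_{k+1}=\frac{\theta}{1+\theta}z_k+\frac1{1+\theta}w_k+\theta(x_{k+1}-w_k),\end{cases}\qquad x_0=z_0.\tag{6}$$

They proved that (6) converges linearly whenever (3) is less than one and $0<\theta\le(\sqrt5-1)/2$. They also gave a second algorithm whose coefficients depend on the value of (3).

The aim of these constructions is a single algorithm with two properties. It should converge on the whole class, and it should be fast on favourable problems, as C-FISTA is in optimization. We ask to what extent these properties can coexist.

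Each property is well understood on its own. For the exact complexity of contractive fixed point problems, see Park and Ryu [16]. For strongly convex composite minimization, see Upadhyaya et al. [22]. Optimal rates for a given spectral set are described by Green functions [2, 5]. There are also sharp results on particular momentum methods [7, 17], and methods that trade speed for robustness to noise [4].

The closest earlier result is the stability barrier of Jeltsch and Nevanlinna [9, 10]. In the present language, it says that a fixed stationary or periodic method which is stable for all contractions gains nothing over (4) as the dominant eigenvalue tends to one. It does not treat general time dependence, and it does not limit a method designed for a given condition number.

**Our Contributions.** We consider every algorithm with prescribed coefficients (Definition 2.2). We call it *safe* if it converges whenever (3) is less than one. Its *speed-up* is the ratio of the logarithms of its asymptotic rate and the rate of (4), with rates taken in the worst case over problems with real spectrum at the solution (Definition 2.1). We

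- prove that every real polynomial iteration can be approximated by a C-FISTA type algorithm with two sequences whose guarantee for *nonlinear* contractions is, up to an arbitrarily small loss, the maximum of the polynomial on a disc (Theorem 3.2);
- show that no fixed safe algorithm keeps a speed-up bounded away from $1$ on all ill-conditioned problems (Theorem 3.3);
- compute the optimal rate of safe algorithms designed for a given $\beta$, and show that the supremum of the speed-up is $\pi/2$ (Theorem 3.4);
- compute the exact trade-off for algorithms that need only handle contraction constants up to $\beta$, where the supremum is $2.7995\ldots$ (Theorem 3.6 and Corollary 3.7);
- deduce that prescribed coefficients cannot give both convergence for all $\mu$-strongly monotone, $L$-Lipschitz operators and Nesterov's rate on quadratics when $L/\mu$ is large (Corollary 3.8).

Theorem 3.2 rests on a factorization known in filter design [23] and quantum signal processing [13]. Its nearest analogue is the theorem of Hairer and Türke [8], which realizes A-stable functions by B-stable implicit Runge–Kutta methods. The extremal problems are solved by the standard methods of logarithmic potential theory [18, 19].

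**Outline.** Section 2 fixes the model and collects the lemmas. Section 3 presents the algorithm and proves the speed limits. Section 4 analyses (6) and gives values of the optimal rate. Section 5 concludes.

## 2 Preliminaries

**Definition 2.1.** Let $0<\beta<1$. A *problem* consists of $H,\mathcal A,K,\gamma$ satisfying the hypotheses of Section 1.

- $\mathcal Q_\beta$ is the class of problems for which (3) is at most $\beta$, and $\mathcal Q:=\bigcup_{\beta<1}\mathcal Q_\beta$.
- $\mathcal R_\beta$ is the class of problems in $\mathcal Q$ for which $T$ is Fréchet differentiable at $x_*$ and the spectrum of $T'(x_*)$ lies in $[-\beta,\beta]$.

The class $\mathcal Q$ is the one treated in [24, Theorem 3.3]. The spectrum is real, for instance, when $K$ is a fixed polyhedron, $\mathcal A=\nabla f$ with $f\in C^2$, and strict complementarity holds. In that case $T'(x_*)$ is an orthogonal projector times a self-adjoint operator.

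**Definition 2.2.** A *momentum scheme* builds points from a starting point $x_0$ by a prescribed sequence of the following operations:

- affine combinations of earlier points;
- forward steps $u-s\gamma\mathcal A(v)$, where $u,v$ are earlier points and $s\in\mathbb R$;
- projections $P_{K(v)}(u)$, where $u,v$ are earlier points.

All coefficients are real and fixed in advance. We write $x_k$ for the current iterate after $k$ evaluations of $\mathcal A$. The *rate* of a run is $\limsup_k\|x_k-x_*\|^{1/k}$. The rate on a class is the supremum over its problems and all starting points. The scheme is *safe* if $x_k\to x_*$ for every problem in $\mathcal Q$ and every $x_0$.

Algorithms (4)–(6) with prescribed parameters and a common starting point are momentum schemes. So are the extragradient, Mann and Halpern iterations.

For $\zeta\in\mathbb C$ with $|\zeta|<1$, define the *test problem* $\mathrm P(\zeta)$ by

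$$H=\mathbb C\cong\mathbb R^2,\qquad K(x)\equiv H,\qquad \gamma\mathcal A(x)=(1-\zeta)(x-x_*).$$

For real $\zeta$, this is the minimization of a quadratic function.

**Lemma 2.3.** *If $|\zeta|\le\beta$, then $\mathrm P(\zeta)\in\mathcal Q_\beta$. If $\zeta$ is also real, then $\mathrm P(\zeta)\in\mathcal R_\beta$. Every momentum scheme has real polynomials $p_k$, with $\deg p_k\le k$ and $p_k(1)=1$, such that on $\mathrm P(\zeta)$*

$$x_k-x_*=p_k(\zeta)(x_0-x_*).$$

*Proof.* We have $\lambda=0$, $\gamma\mu=1-\operatorname{Re}\zeta$ and $\gamma L=|1-\zeta|$. Hence (3) equals $|\zeta|$, and $T'$ is multiplication by $\zeta$. All projections are the identity. An affine combination of points gives the same combination of their polynomials. A forward step gives $q_u(\zeta)-s(1-\zeta)q_v(\zeta)$. The claim follows by induction. □

For a given scheme we put

$$\rho(\zeta):=\limsup_k|p_k(\zeta)|^{1/k},\qquad v_k:=\tfrac1k\log|p_k|.$$

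Each $v_k$ is subharmonic on $\mathbb C$, and $v_k(1)=0$. The first part of the next lemma is a standard form of Leja's polynomial lemma [11].

**Lemma 2.4.**

*(i) Let $E$ be a circle or a nondegenerate segment. If $\rho(\zeta)\le\varrho$ for every $\zeta\in E$, then $\limsup_k(\max_E|p_k|)^{1/k}\le\varrho$.*

*(ii) If the scheme is safe and $\varepsilon>0$, then $v_k(\zeta)\le\log^+|\zeta|+\varepsilon$ on $\mathbb C$ for all large $k$.*

*Proof of (ii).* Safety gives $\rho\le1$ in the open unit disc. By (i), $v_k\le\varepsilon/2$ on $|\zeta|=e^{-\varepsilon/2}$ for large $k$. Apply the maximum principle to $p_k$ inside this circle and to $p_k(\zeta)/\zeta^k$ outside it. □

**Lemma 2.5.** *Let $t>1$ and $C,d>0$. There is $\varepsilon_0>0$ such that $v(1)\le-\varepsilon_0$ for every subharmonic function $v$ on $\mathbb C$ satisfying*

$$v(\zeta)\le\min\{\log|\zeta|,\ t\log|\zeta|\}+C|\zeta-1|^2\qquad(|\zeta-1|\le d).\tag{7}$$

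*Proof.* We have $\log|1+se^{i\phi}|=s\cos\phi+O(s^2)$. So the mean of the right side of (7) over $|\zeta-1|=s$ is $(1-t)s/\pi+O(s^2)$. Fix a small $s$ for which this is negative, and use the sub-mean inequality. □

**Lemma 2.6.** *Let $V:\mathbb C\to\mathbb R$ be continuous and subharmonic, with $V(1)=0$. Suppose that, near infinity, $V$ is harmonic and $V-\log|\zeta|$ is bounded. Then there are complex polynomials $q_n$ of degree $n$ with $q_n(1)=1$ and*

$$\tfrac1n\log|q_n|\le V+o(1)\quad\text{uniformly on }|\zeta|\le1.$$

*Proof.* By the Riesz representation [18], there is a compactly supported probability measure $\nu$ with

$$V(\zeta)=\int\log|\zeta-t|\,d\nu(t)-\int\log|1-t|\,d\nu(t).$$

Choose $t_1,t_2,\ldots$ independently with law $\nu$, and put $q_n(\zeta)=\prod_{j\le n}(\zeta-t_j)/(1-t_j)$. Almost surely, no $t_j$ equals $1$, the empirical measures converge weakly to $\nu$, and $\frac1n\sum_{j\le n}\log|1-t_j|$ converges to its finite mean.

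For $\delta>0$, the kernel $\log\max\{|\zeta-t|,\delta\}$ is continuous. Its empirical means therefore converge uniformly on $|\zeta|\le1$ to its $\nu$-integral. As $\delta\downarrow0$, that integral decreases to $\int\log|\zeta-t|\,d\nu(t)$, uniformly by Dini's theorem. □

For a polynomial $q$ with $q(1)=1$, put $q^\sharp(\zeta):=\frac12\big(q(\zeta)+\overline{q(\bar\zeta)}\big)$. Then $q^\sharp$ has real coefficients and $q^\sharp(1)=1$. On a set symmetric about the real axis, the maximum of $|q^\sharp|$ is at most that of $|q|$.

Let $\mathsf R(\varphi)$ be the rotation of $\mathbb R^2$ by $\varphi$, and let $\mathsf D(\zeta)=\operatorname{diag}(\zeta,1)$. The following factorization is known [13, 23]; we include its short proof.

**Lemma 2.7.** *Let $P$ be a real polynomial of degree at most $n$ with $|P|\le1$ on the unit circle. Then, for suitable angles, $P(\zeta)$ is the first entry of*

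$$\mathsf R(\varphi_n)\mathsf D(\zeta)\mathsf R(\varphi_{n-1})\cdots\mathsf D(\zeta)\mathsf R(\varphi_0)e_1.\tag{8}$$

*Proof.* The Fejér–Riesz theorem [21, Section 1.2] gives a real polynomial $Q$ of degree at most $n$ with $|P|^2+|Q|^2=1$ on the circle. We show by induction that every such pair has the form (8). This is clear for $n=0$.

For $n\ge1$, write $(P,Q)^{\mathsf T}=\sum_{j=0}^nu_j\zeta^j$. The coefficient of $\zeta^n$ in $|P|^2+|Q|^2$ is $\langle u_0,u_n\rangle$, so it vanishes. Choose a rotation $\mathsf R$ with $\mathsf R^{-1}u_n\in\mathbb Re_1$ and $\mathsf R^{-1}u_0\in\mathbb Re_2$. Then $\mathsf D(\zeta)^{-1}\mathsf R^{-1}(P,Q)^{\mathsf T}$ is a polynomial pair of degree at most $n-1$ with norm one on the circle. □

We also use a consequence of Green's formula. Suppose a continuous function is harmonic on both sides of an open arc of the unit circle and $C^1$ up to the arc from each side. If its radial derivative from outside is at least its radial derivative from inside, then it is subharmonic across the arc.

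## 3 Main Results

We begin with the algorithm that approaches all the bounds below.

---

**Algorithm 1** Cyclic C-FISTA Type Projection Algorithm

1: Choose $n\ge1$, real numbers $\theta_1,\dots,\theta_n,\eta_1,\dots,\eta_n$, and $x_0\in H$. Set $k:=0$.

2: Put $w_0=z_0=x_k$. For $j=1,\dots,n$, compute

$$\begin{cases}y_j=P_{K(w_{j-1})}(w_{j-1}-\gamma\mathcal A(w_{j-1})),\\ w_j=(1-\theta_j)y_j+\theta_jz_{j-1},\\ z_j=(1-\eta_j)z_{j-1}+\eta_jy_j,\end{cases}\tag{9}$$

and put $x_{k+j}=w_j$.

3: Set $k\leftarrow k+n$ and **return to 2**.

---

**Remark 3.1.**

(a) Each step uses one evaluation of $\mathcal A$ and one projection. The recursion has the shape of [24, Algorithm 2]. Here the two coefficient sequences are independent, and the method restarts after each cycle.

(b) Coefficients outside $[0,1]$ are essential. If all of them lie in $[0,1]$, then $p_k$ has nonnegative coefficients, so $p_k(\beta)\ge\beta^k$.

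For a linear operator with $\|T\|\le r$, von Neumann's inequality [15] gives $\|p(T)\|\le\max_{|\zeta|\le r}|p(\zeta)|$. The next theorem shows that this bound survives for nonlinear maps if the polynomial is evaluated in the right way.

**Theorem 3.2.** *Let $0<r\le1$ and $n\ge1$. Let $p$ be a real polynomial of degree at most $n$ with $p(1)=1$, and put $M=\max_{|\zeta|\le r}|p(\zeta)|$. For every $\varepsilon>0$ there are coefficients for Algorithm 1 and constants $\delta\in(0,1]$, $C>0$ and $M'\le M+\varepsilon$, with $M'=M$ if $r=1$, such that the following hold.*

*(a) The polynomial $\tilde p$ of one cycle satisfies $|\tilde p-p|\le\varepsilon$ on $|\zeta|\le1$.*

*(b) Suppose $\|T(u)-x_*\|\le\ell\|u-x_*\|$ for all $u$, where $\ell\le r$. Then in every cycle $\|w_j-x_*\|\le C\|w_0-x_*\|$ for all $j$, and*

$$\|w_n-x_*\|\le M'\sqrt{1-\delta(1-\ell^2/r^2)}\ \|w_0-x_*\|.\tag{10}$$

*(c) Suppose in addition that $x_k\to x_*$ and that $T$ is Fréchet differentiable at $x_*$. If $E$ is the spectrum of $T'(x_*)$, then the rate is at most $(\max_E|p|+\varepsilon)^{1/n}$.*

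*In particular, if $r=M=1$, the algorithm is safe.*

*Proof.* Apply Lemma 2.7 to $P(\zeta)=p(r\zeta)/M$. Define nonzero vectors $(a_j,b_j)$ by

$$\binom{a_0}{b_0}=\mathsf R(\varphi_0)e_1,\qquad\binom{a_j}{b_j}=\mathsf R(\varphi_j)\binom{a_{j-1}/r}{b_{j-1}}.\tag{11}$$

Then $a_n=P(1/r)=1/M$.

Changing $\varphi_j$ rotates $(a_j,b_j)$ and leaves the earlier vectors fixed. So arbitrarily small changes of $\varphi_0,\dots,\varphi_{n-1}$, made in this order, ensure that $a_jb_j\ne0$ for all $j<n$. A small change of $\varphi_n$ then restores the direction of $(a_n,b_n)$. If $r=1$, all the vectors have length one, so $a_n$ is restored exactly. We keep the same notation for the modified quantities and put $M'=1/a_n$. For small changes, $0<M'\le M+\varepsilon$.

Now set

$$\theta_j=-\frac{b_{j-1}\sin\varphi_j}{a_j}\quad(j\le n),\qquad\eta_j=\frac{a_{j-1}\sin\varphi_j}{r\,b_j}\quad(j<n),\qquad\eta_n=0.$$

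By (9) and (11), for $j<n$ we have

$$\binom{a_j(w_j-x_*)}{b_j(z_j-x_*)}=\mathsf R(\varphi_j)\binom{a_{j-1}(y_j-x_*)/r}{b_{j-1}(z_{j-1}-x_*)}.\tag{12}$$

The first row of (12) also holds for $j=n$.

On $\mathrm P(\zeta)$ we have $y_j-x_*=\zeta(w_{j-1}-x_*)$. Hence $a_n\tilde p(\zeta)$ is the first entry of (8) at $\zeta/r$, with the modified angles. Part (a) follows by continuity in the angles.

For (b), put $\mathcal E_j=a_j^2\|w_j-x_*\|^2+b_j^2\|z_j-x_*\|^2$ for $j<n$, and $\mathcal E_n=a_n^2\|w_n-x_*\|^2$. Then $\mathcal E_0=\|w_0-x_*\|^2$. A rotation is an isometry of $H\times H$, so (12) gives

$$\mathcal E_j\le\mathcal E_{j-1}-(1-\ell^2/r^2)\,a_{j-1}^2\|w_{j-1}-x_*\|^2.$$

This proves (b) with $\delta=a_0^2$ and $C=\max_j1/|a_j|$.

For (c), the cycle map $w_0\mapsto w_n$ fixes $x_*$. By the chain rule, its derivative there is $\tilde p(T'(x_*))$. This operator has spectral radius $\max_E|\tilde p|\le\max_E|p|+\varepsilon$. In a suitable equivalent norm, its norm is arbitrarily close to its spectral radius. Since $x_k\to x_*$, the rate per cycle is at most the spectral radius. Part (b) controls the iterates inside a cycle.

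Finally, if $r=M=1$, the factor in (10) is less than one for every $\ell<1$. □

Our first speed limit concerns one fixed scheme, applied to increasingly ill-conditioned problems. It extends the barrier of [9, 10] to arbitrary time dependence.

**Theorem 3.3.** *For every safe momentum scheme and every $t>1$, there are $\zeta\in(0,1)$ arbitrarily close to $1$ with $\rho(\zeta)>\zeta^t$.*

*Proof.* Suppose instead that $\rho(\zeta)\le\zeta^t$ on $[e^{-s_0},1]$ for some $0<s_0\le1$. Fix $\varepsilon>0$. Divide this segment into finitely many pieces on which $t\log\zeta$ varies by less than $\varepsilon/2$, and apply Lemma 2.4(i) to each piece. Together with Lemma 2.4(ii), this shows that, for large $k$, the function $v=v_k-\varepsilon$ satisfies

$$v\le\log^+|\zeta|\ \text{ on }\mathbb C,\qquad v\le t\log\zeta\ \text{ on }[e^{-s_0},1].$$

Consider the two quarter discs $\{|Z|<s_0,\ \operatorname{Re}Z>0,\ \pm\operatorname{Im}Z>0\}$. On each, the function $v(e^{-Z})+t\operatorname{Re}Z$ is subharmonic. It is at most $0$ on the straight sides and at most $ts_0$ on the arc. The harmonic measure of the arc at $Z$ is

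$$\frac2\pi\left|\arg\frac{s_0^2+Z^2}{s_0^2-Z^2}\right|\le\frac{2|Z|^2}{s_0^2}.$$

Therefore $v(e^{-Z})\le-t\operatorname{Re}Z+2t|Z|^2/s_0$ on both quarter discs. So (7) holds with constants independent of $k$ and $\varepsilon$. Since $v(1)=-\varepsilon$, Lemma 2.5 gives a contradiction for small $\varepsilon$. □

A safe scheme designed for a given $\beta$ can do better. We now determine exactly how much.

**Theorem 3.4.** *Let $0<\beta<1$ and*

$$\Lambda(\beta):=\frac{\pi(1-\beta^2)}{4\,\mathrm{AGM}(1,\beta^2)}.$$

*(a) Every safe momentum scheme satisfies $\sup_{-\beta\le\zeta\le\beta}\rho(\zeta)\ge e^{-\Lambda(\beta)}$. In particular, its rate on $\mathcal R_\beta$ is at least $e^{-\Lambda(\beta)}$.*

*(b) For every $\varepsilon>0$, there are coefficients for which Algorithm 1 is safe and has rate at most $e^{-\Lambda(\beta)}+\varepsilon$ on $\mathcal R_\beta$.*

*(c) We have $1<\Lambda(\beta)/\log(1/\beta)<\pi/2$, and this ratio tends to $\pi/2$ as $\beta\to1$.*

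*Proof.* Put $E=[-\beta,\beta]$, $h=\log(1/\beta)$ and $\Lambda=\Lambda(\beta)$.

*Step 1: a harmonic function.* On $\{|\zeta|<1/\beta\}\setminus E$, let $\psi(\zeta)=\sqrt{(\zeta^2-\beta^2)(1-\beta^2\zeta^2)}$, with $\psi(1)>0$. Define

$$\Omega(\zeta)=(1-\beta^2)\operatorname{Re}\int_\zeta^1\frac{d\xi}{\psi(\xi)}.$$

On the unit circle, $\psi(\zeta)=\zeta|\zeta^2-\beta^2|$, so $d\xi/\psi$ is purely imaginary along it. Hence $\Omega$ is single-valued, harmonic, and zero on the circle. Its radial derivative there is

$$-\frac{1-\beta^2}{|\zeta^2-\beta^2|}\in[-1,0),\tag{13}$$

with value $-1$ at $\zeta=1$. In particular, $\Omega(\zeta)=-\log|\zeta|+O(|\zeta-1|^2)$.

On both sides of $E$, the function $\psi$ is purely imaginary, and $1/\psi$ is integrable. So $\Omega$ extends continuously to $E$ and is constant there. Substituting $\xi=e^{-s}$, and then $\sinh s=\sinh h\sin\phi$, we find that this constant is

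$$\int_0^h\frac{\sinh h\,ds}{\sqrt{\sinh^2h-\sinh^2s}}=\int_0^{\pi/2}\frac{\sinh h\,d\phi}{\sqrt{\cos^2\phi+\cosh^2h\,\sin^2\phi}}=\frac{\pi\sinh h}{2\,\mathrm{AGM}(1,\cosh h)}=\Lambda.\tag{14}$$

Here we used Gauss's formula and $\mathrm{AGM}(1,\cosh h)=\mathrm{AGM}(e^h,e^{-h})$. By the maximum principle, $0\le\Omega\le\Lambda$ on the unit disc.

For $0<s<h$ we have $0<\sinh s/\sinh h<s/h$. The first integral in (14) therefore lies strictly between $h$ and $\pi h/2$. The third expression in (14) gives the limit. This proves (c).

*Step 2: the lower bound.* Suppose that $\sup_E\rho<e^{-t\Lambda}$ for some $t>1$. Fix $\varepsilon>0$. By Lemma 2.4, for large $k$ the function $v=v_k-\varepsilon$ satisfies $v\le-t\Lambda$ on $E$ and $v\le\log^+|\zeta|$ on $\mathbb C$. The maximum principle gives $v\le-t\Omega$ on the unit disc. Hence (7) holds with constants independent of $k$ and $\varepsilon$. As $v(1)=-\varepsilon$, this contradicts Lemma 2.5 for small $\varepsilon$. This proves (a).

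*Step 3: the upper bound.* Define $V=-\Omega$ on $|\zeta|\le1$ and $V=\log|\zeta|$ outside. The sub-mean inequality holds on $E$, because $V$ attains its minimum there. By (13), $V$ is subharmonic across the circle. Let $q_n$ be the polynomials of Lemma 2.6 for $V$.

These polynomials may slightly exceed one in modulus on the circle, and safety allows no excess. To remove it, fix $\eta>0$ and put

$$f_n(\zeta)=q_n(\zeta)\Big(\frac{1+\zeta}2\Big)^{\lceil\eta n\rceil}.$$

Let $\xi_n$ be a point of the unit circle at which $|f_n|$ is largest. Then

$$1=|f_n(1)|\le|f_n(\xi_n)|\le e^{o(n)}\Big|\frac{1+\xi_n}2\Big|^{\eta n},$$

so $\xi_n\to1$. The polynomial $g_n(\zeta)=f_n(\xi_n\zeta)/f_n(\xi_n)$ satisfies $g_n(1)=1$ and $|g_n|\le1$ on the unit disc. By uniform continuity of $V$ on the disc,

$$|g_n(\zeta)|\le|q_n(\xi_n\zeta)|\le e^{-n\Lambda+o(n)}\qquad(\zeta\in E).$$

The real polynomial $g_n^\sharp$ has the same properties, and its degree is at most $n+\lceil\eta n\rceil$. Apply Theorem 3.2 to it with $r=M=1$ and a sufficiently small tolerance. We obtain a safe algorithm whose rate on $\mathcal R_\beta$ is at most $e^{-\Lambda/(1+\eta)}+o(1)$ as $n\to\infty$. Taking $\eta$ small and then $n$ large proves (b). □

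Next we allow the scheme to know the contraction constant, as the second algorithm of [24] does, and require a guarantee only on $\mathcal Q_\beta$. Fix $\beta$ and $h=\log(1/\beta)$. For $0<m\le1$, define

$$F(m)=\int_0^h\sqrt{\frac12+\frac12\sqrt{1+\frac{m^2}{\sinh^2s}}}\ ds,\qquad G(m)=\frac m2\int_0^1\sqrt{\frac{1-t}{t(1-m^2t^2)}}\ dt.\tag{15}$$

Both functions are continuous and strictly increasing. For $0<m<1$, let $\Gamma_m=\{e^{i\phi}:|\sin\phi|\ge m\}$. This set consists of two arcs, centred at $\pm i$.

**Lemma 3.5.** *For $0<m<1$ there is a continuous subharmonic function $U_m$ on $\mathbb C$ such that*

*(i) $U_m$ is harmonic on $D_m:=\mathbb C\setminus([-1,1]\cup\Gamma_m)$, and $U_m-\log|\zeta|$ is bounded near infinity;*

*(ii) $U_m=0$ on $[-1,1]$, $U_m=G(m)$ on $\Gamma_m$, and $U_m\le G(m)$ on the unit disc;*

*(iii) $U_m(1/\beta)=F(m)$.*

*Proof.* The four zeros of $(\zeta^2-1)^2+4m^2\zeta^2$ are the endpoints of $\Gamma_m$. So this polynomial has a holomorphic square root $\psi$ on $\mathbb C\setminus\Gamma_m$ with $\psi(0)=1$. The root is even and positive on the real axis. Put

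$$\chi=\frac{\psi}{\zeta^2-1},\qquad\text{so that}\qquad\chi^2=1+\frac{4m^2}{(\zeta-1/\zeta)^2}.$$

The number $\zeta-1/\zeta$ is real only for real $\zeta$. Hence $\chi\in(-\infty,-1]$ exactly when $\zeta\in(-1,1)$. The principal root $g=\sqrt{(1+\chi)/2}$ is therefore holomorphic on $D_m$. We define

$$U_m(\zeta)=\operatorname{Re}\int_1^\zeta g(\xi)\,\frac{d\xi}\xi.$$

On both sides of $(-1,1)$, the function $g$ is purely imaginary. On $\Gamma_m$ we have $\chi^2=1-m^2/\sin^2\phi\in[0,1)$, so $g$ is real on both sides. Thus $\operatorname{Re}(g\,d\xi/\xi)$ vanishes along all three slits. The integrand is integrable there, since $g=O(|\xi\mp1|^{-1/2})$ at $\pm1$ and $g=O(|\xi|)$ at $0$.

It follows that $U_m$ is single-valued, extends continuously to $\mathbb C$, and is constant on each slit. It vanishes on $[-1,1]$ and is symmetric in both axes. Since $g=1+O(\zeta^{-2})$ at infinity, (i) holds. Integration along $\xi=e^s$ gives (iii).

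For $\zeta=e^{i\phi}$ with $0<\phi<\arcsin m$, we have $\chi=-i\sqrt{m^2/\sin^2\phi-1}$. Hence

$$\frac{d}{d\phi}U_m(e^{i\phi})=-\operatorname{Im}g=\frac12\sqrt{\frac m{\sin\phi}-1}>0.$$

Integrating with $\sin\phi=mt$ gives $U_m=G(m)$ on $\Gamma_m$ and $U_m\le G(m)$ on the whole circle.

It remains to check subharmonicity. The minimum principle gives $U_m\ge0$, so the sub-mean inequality holds on $[-1,1]$. On the imaginary axis, $\chi^2\ge1-m^2>0$, while $\chi(0)=-1$ and $\chi(\infty)=1$. By continuity along the open arcs of $\Gamma_m$, the limit of $\chi$ is positive from outside and negative from inside. The radial derivative of $U_m$ on these arcs equals $g$, so it is larger from outside. Thus $U_m$ is subharmonic across them. Their four endpoints are removable because $U_m$ is continuous. The maximum principle now completes (ii). □

**Theorem 3.6.** *Let $0<\beta<1$ and $0<m<1$, and put*

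$$\sigma_m=e^{G(m)-F(m)},\qquad\tau_m=e^{-F(m)}.$$

*(a) If a momentum scheme has rate at most $\sigma_m$ on $\mathcal Q_\beta$, then its rate on $\mathcal Q_\beta\cap\mathcal R_\beta$ is at least $\tau_m$.*

*(b) Suppose $\sigma_m<1$ and $\varepsilon>0$. For suitable coefficients, Algorithm 1 has rate at most $\sigma_m+\varepsilon$ on $\mathcal Q_\beta$ and at most $\tau_m+\varepsilon$ on $\mathcal Q_\beta\cap\mathcal R_\beta$.*

*Proof.* Suppose that $\rho\le e^{-a}$ on $|\zeta|=\beta$ and $\rho\le e^{-c}$ on $[-\beta,\beta]$. We first show that

$$\min\{c,\ a+G(m)\}\le F(m)\qquad\text{for every }m\in(0,1).\tag{16}$$

The function $v_k(\beta\zeta)-U_m(\zeta)$ is subharmonic on $D_m$ and bounded above near infinity. By Lemma 2.4(i), it is at most $-\min\{c,a+G(m)\}+o(1)$ on the boundary of $D_m$. The maximum principle gives the same bound at $\zeta=1/\beta$, where the value is $-F(m)$. This proves (16).

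Next, $\sigma_m$ is strictly increasing in $m$. Indeed, for $m<m'<1$ the function

$$\big(U_{m'}-G(m')\big)-\big(U_m-G(m)\big)$$

is subharmonic on the connected set $D_m$ and bounded near infinity. It is nonpositive on $\Gamma_m$ and negative on $[-1,1]$. Hence it is negative at $1/\beta$, which means $\sigma_{m'}>\sigma_m$.

If (a) failed, Lemma 2.3 would allow us to take $a=F(m)-G(m)$ and some $c>F(m)$. Choose $m'\in(m,1)$ with $F(m')<c$. Then (16) at $m'$ gives $a\le F(m')-G(m')$, that is, $\sigma_{m'}\le\sigma_m$. This is a contradiction.

For (b), apply Lemma 2.6 to $V(\zeta)=U_m(\zeta/\beta)-F(m)$. The real polynomials $q_n^\sharp$ satisfy

$$\max_{|\zeta|\le\beta}|q_n^\sharp|\le\sigma_m^ne^{o(n)},\qquad\max_{[-\beta,\beta]}|q_n^\sharp|\le\tau_m^ne^{o(n)}.$$

Take $n$ large and use Theorem 3.2 with $r=\beta$ and a sufficiently small tolerance. □

As $m\to0$, the pair $(\sigma_m,\tau_m)$ tends to $(\beta,\beta)$, the pair of rates of (4). As $m\to1$, $\tau_m$ tends to the Chebyshev rate $e^{-F(1)}=\beta/(1+\sqrt{1-\beta^2})$. For $\beta$ near one, the guarantee is lost long before this end of the curve is reached.

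**Corollary 3.7.** *Let $\varphi_*=0.71046\ldots$ be the root of $\varphi+\tan\varphi=\pi/2$ in $(0,\pi/2)$, and put*

$$c_*=\frac{\pi\cos\varphi_*}{2\sin^2\varphi_*}=2.7995\ldots$$

*If a momentum scheme is bounded on every $\mathrm P(\zeta)$ with $|\zeta|=\beta$, then $\rho(\zeta)>\beta^{c_*}$ for some $\zeta\in[-\beta,\beta]$.*

*Conversely, let $c<c_*$ and let $\beta$ be sufficiently close to one. For suitable coefficients, Algorithm 1 converges linearly on $\mathcal Q_\beta$ and has rate at most $\beta^c$ on $\mathcal Q_\beta\cap\mathcal R_\beta$.*

*Proof.* Define the concave function

$$\Phi(y)=\int_0^y\sqrt{\tfrac12+\tfrac12\sqrt{1+s^{-2}}}\ ds.$$

For $y=\sin^2\varphi/(2\cos\varphi)$, the integrand at $y$ equals $1/\sin\varphi$, and we obtain $\Phi(y)=(\varphi+\tan\varphi)/2$. Let $y_*$ correspond to $\varphi_*$. Then $\Phi(y_*)=\pi/4$ and $c_*=\Phi(y_*)/y_*$. From (15),

$$F(m)<m\,\Phi(h/m),\qquad G(m)>\pi m/4.$$

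Suppose that $\rho\le e^{-c_*h}$ on $[-\beta,\beta]$. If $h<y_*$, take $m=h/y_*$. Then

$$F(m)<\pi m/4=c_*h<G(m).$$

This contradicts (16) with $a=0$ and $c=c_*h$.

If $h\ge y_*$, use the classical Bernstein inequality $1=|p_k(1)|\le e^{kF(1)}\max_{[-\beta,\beta]}|p_k|$. With Lemma 2.4(i), it gives $c_*h\le F(1)$. But $F(1)<\Phi(h)\le c_*h$ by concavity, which is again a contradiction.

For the converse, choose $y>y_*$ with $\Phi(y)/y>c$, and put $m=h/y$. As $h\to0$,

$$F(m)/h\to\Phi(y)/y,\qquad G(m)/h\to\pi/(4y)<\Phi(y)/y.$$

So $\sigma_m<1$ and $\tau_m<\beta^c$ for small $h$. Apply Theorem 3.6(b). □

Schemes tuned to $\mu$ and $L$ separately, such as that of Nesterov and Scrimali [14], use more information than (3). They need not converge on all of $\mathcal Q_\beta$. The following bound applies to them as well.

**Corollary 3.8.** *Fix $0<\mu<L$, and let the coefficients of a momentum scheme, and $\gamma$, depend on $\mu$ and $L$ in any way. Suppose the scheme converges for every unconstrained affine problem in $\mathbb R^2$ whose operator is $\mu$-strongly monotone and $L$-Lipschitz continuous. Then, on some quadratic minimization problem with curvature in $[\mu,L]$, its rate exceeds*

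$$\Big(\frac{L-\mu}{L+\mu}\Big)^{c_*}\ge1-\frac{5.6\,\mu}{L+\mu}.$$

*Proof.* By rescaling the coefficients of the forward steps, we may assume $\gamma=2/(L+\mu)$. Put $\beta=(L-\mu)/(L+\mu)$. For $|\zeta|\le\beta$, the operator of $\mathrm P(\zeta)$ is $\mu$-strongly monotone and $L$-Lipschitz continuous. For real $\zeta$, its curvature $(1-\zeta)/\gamma$ lies in $[\mu,L]$. Apply Corollary 3.7 and Bernoulli's inequality. □

**Remark 3.9.**

(a) The lower bounds use only the test problems. The upper bounds use only the contraction property of $T$ and, for the accelerated rate, its derivative at $x_*$. They therefore include moving sets $K(x)=c(x)+K$ whenever (3) is less than one.

(b) The accelerated rates are asymptotic, and they are approached as the cycle length grows. We give no bound on the cycle length needed for a given $\varepsilon$.

(c) Coefficients computed from the iterates, as in safeguarded Anderson acceleration [25], fall outside Definition 2.2.

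## 4 Examples

**Example 4.1.** We compute the exact rate of (6). Let $0<\theta<1$, and put

$$a=\theta(1-\theta),\qquad d=a\,\frac{2+\theta}{1+\theta}.$$

Both numbers lie in $(0,1)$. Eliminating $z_k$ from (6) gives

$$w_{k+1}=(1-a)x_{k+1}+dw_k-(d-a)x_k.$$

With $y_k=(dw_k-(d-a)x_k)/a$, we have $y_0=w_0=x_0$ and

$$w_{k+1}=(1-a)T(w_k)+ay_k,\qquad y_{k+1}=(1-d)T(w_k)+dy_k.$$

On $\mathcal Q_\beta$, the vector $(\|w_k-x_*\|,\|y_k-x_*\|)^{\mathsf T}$ is therefore bounded entrywise by the iteration with the positive matrix

$$\begin{pmatrix}(1-a)\beta&a\\(1-d)\beta&d\end{pmatrix}.$$

Equality holds on $\mathrm P(\beta)$. So the rate of (6) on $\mathcal Q_\beta$ is the Perron root of this matrix. Its row sums are less than one, and its characteristic polynomial equals $-a\beta(1-\beta)<0$ at $\beta$. The root thus lies in $(\beta,1)$.

Consequently (6) is safe for every $0<\theta<1$, and the golden ratio restriction can be dropped. On each $\mathrm P(\beta)$ with $0<\beta<1$, however, it is strictly slower than (4). As $\beta\to1$, its speed-up tends to $(1-d)/(1-d+a)$, which equals $0.7$ for $\theta=1/2$.

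**Example 4.2.** Table 1 evaluates the formula of Theorem 3.4. The last column is the optimal rate on the real test problems when no safety is required.

Table 1: Rates on problems with spectrum in $[-\beta,\beta]$.

| Rate $\beta$ of (4) | Optimal safe rate $e^{-\Lambda(\beta)}$ | Safe speed-up | Chebyshev rate |
|---|---|---|---|
| 0.1 | 0.0515 | 1.288 | 0.0501 |
| 0.5 | 0.3498 | 1.515 | 0.2679 |
| 0.9 | 0.8476 | 1.569 | 0.6268 |
| 0.99 | 0.9843 | 1.571 | 0.8676 |

Safety costs little for well-conditioned problems. For ill-conditioned ones, it removes the square-root acceleration entirely.

## 5 Conclusion

For momentum schemes with prescribed coefficients, we determined the asymptotic acceleration on problems with real spectrum that is compatible with a convergence guarantee for strongly monotone QVIs. A fixed safe scheme cannot maintain a gain as the conditioning deteriorates. A safe scheme designed for a given $\beta$ can gain a factor approaching $\pi/2$. A scheme that need only converge for contraction constants up to $\beta$ can gain a factor approaching $2.7995\ldots$. Neither constant can be exceeded, and a C-FISTA type algorithm with two sequences approaches both. An unbounded speed-up on these problems therefore requires adaptive coefficients or a guarantee on a smaller class.
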